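# Blind Identification of Frozen Dropout–LayerNorm Bottlenecks in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** The "irreversible" encoder of FSLog applies dropout to $d_b$ hidden neurons, projects them to $d_z$ coordinates, and normalizes the result. We ask how many uploads of one token reveal this hidden layer to a server that knows neither the weights, the masks, nor the normalizing factors. We take the encoder to be frozen and the server to be computationally unbounded, fix the dropout rate and $d_z\ge5$, and let $d_b$ grow. First, for generic weights and exact arithmetic, $\lceil (d_z-1)(d_b+1)/(d_z-2)\rceil$ uploads determine every neuron's contribution with high probability, up to unavoidable symmetries. This count is optimal unless $d_z-2$ divides $d_b$, in which case it is off by at most one. Second, for nondegenerate Gaussian-perturbed weights, $O(d_bb)$ uploads of accuracy $2^{-b}$ give approximate recovery whenever $(d_z-2)b$ exceeds the mask entropy by a fixed factor. Third, when it falls short by a fixed factor, recovery from grid-rounded uploads fails even with $\exp(d_b^{1/d_z})$ of them.

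**Index Terms—** Blind calibration, dropout, hidden subset sum, layer normalization, split learning.

## NOMENCLATURE

| Abbreviation | Meaning |
|---|---|
| LN | Layer normalization. |
| TV | Total variation distance. |
| VS | Vendor server. |
| w.h.p. | With probability $1-o(1)$ as $d_b\to\infty$. |

## I. INTRODUCTION

Federated split learning lets Internet of Things gateways offload a Transformer to a vendor server (VS). The gateways upload activations in place of raw logs, so privacy depends on what these activations reveal. FSLog [1, eq. (6)] protects each token embedding $a$ with the encoder

$$h=\mathrm{GELU}(aW_1+b_1)\in\mathbb R^{d_b},\qquad z=\mathrm{LN}\big(\mathrm{Dropout}(h)W_2+b_2\big)\in\mathbb R^{d_z}.\tag{1}$$

The parameters stay on the client, and dropout is included to hinder inversion.

Without dropout, all uploads of a token coincide, and the VS learns $d_z-2$ real numbers. With dropout, each epoch supplies a different measurement of the same $h$. *How many uploads does it take for dropout to undo the compression?*

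Put $k=d_z-1$ and $n=d_b+1$. Then $T$ uploads are the columns of a product $VX$, each known only up to a positive factor. The secret $k\times n$ matrix $V$ lists the neuron contributions, and the secret binary $n\times T$ matrix $X$ lists the masks. Recovering $V$ raises three challenges.

1. *Unknown Masks:* There are $2^{d_bT}$ candidates for $X$.
2. *Unknown Scales:* LN erases the integer relations among subset sums that lattice attacks use.
3. *Finite Precision:* Uniqueness over the reals need not survive rounding.

For a frozen encoder with fixed $d_z\ge5$, fixed dropout rate, and large $d_b$, we make three contributions. All are information-theoretic.

1. For generic $V$, exact uploads identify $V$ up to symmetry w.h.p. once $(k-1)T\ge kn$. Even with known masks, $(k-1)T\ge kn-1$ is necessary. Keeping the masks secret therefore gains the client at most one upload (Theorem 1).
2. Under a Gaussian perturbation model, approximate recovery from $O(d_bb)$ uploads survives rounding to $b$ bits if $(d_z-2)b$ exceeds the mask entropy by a fixed factor (Theorem 2).
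3. In the same model, this bit requirement is sharp (Theorem 3 and Corollary 2).

*Article Organization:* Section II reviews earlier work, and Section III proves the results. Section IV applies the formulas to the FSLog configuration, and Section V concludes.

## II. RELATED WORKS

### A. Dropout as a Defense

He et al. [2] proposed dropout as a defense in collaborative inference. Scheliga et al. [3] attacked it in gradient sharing by optimizing over the masks. Fan et al. [4] inverted sparsified language-model activations. These attacks and defenses are evaluated empirically and give no upload count for an encoder with secret weights.

### B. Recovery From Unknown Mixtures

*1) Unknown Masks:* Without LN, our problem is a real version of the hidden subset sum problem. Nguyen and Stern [5] gave a lattice attack on the modular version. Coron and Gini gave heuristic [6] and proven [7] polynomial-time algorithms, and Li et al. [8] applied them to gradient inversion. Behr and Munk [9] characterized identifiability of finite-alphabet mixtures. All of these works observe the sums at their true scale.

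*2) Unknown Scales:* With known $X$, our problem is blind gain calibration. The closest result is by Li, Lee, and Bresler [10], who proved that $(k-1)T\ge kn-1$ is the optimal condition for a known generic $X$. Homomorphic sensing [11] allows an unknown linear map from a finite family, but assumes a known generic subspace.

**TABLE I. Summary of related recovery results**

| Work | Matrix $X$ | Scales | Guarantee |
|---|---|---|---|
| [5]–[8] | Unknown, binary | Known | Algorithms for exact modular sums |
| [9] | Unknown, finite alphabet | Known | Identifiability when prescribed columns occur |
| [10] | Known, generic | Unknown | Identifiability for $(k-1)T\ge kn-1$ |
| Theorem 1 | Unknown, random binary | Unknown | Identifiability w.h.p. for $(k-1)T\ge kn$, with $k\ge4$ fixed |

To our knowledge, no earlier sample count covers unknown random masks and unknown scales together. Our proofs use a linear Kneser theorem [12] and counting arguments in the manner of Odlyzko [13]. They also borrow the rank and popular-difference ideas of additive combinatorics [14] and the second-moment argument for dense subset sums [15].

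## III. IDENTIFICATION FRAMEWORK

### A. Upload Model

Algorithm 2 of [1] keeps the encoder fixed and replays the same minibatches in every epoch. We therefore assume that the VS can collect $T$ uploads of the same $h$ under independent masks. The variant with a trained encoder, also mentioned in [1], is not covered.

Let $m=d_b$, $n=m+1$, and $k=d_z-1\ge4$. Each neuron is kept with probability $p\in(0,1)$. Put $q=1-p$ and $\rho=\min(p,q)$, and let $H$ be the binary entropy of $p$.

LN subtracts the mean and rescales to a fixed length. Identify the mean-zero vectors with $\mathbb R^k$. Let $v_0$ be the centered $b_2$, and let $v_j$ be $h_j/p$ times the centered $j$th row of $W_2$. Set $V=(v_0,\dots,v_m)$.

A *mask* is a vector $x\in\{1\}\times\{0,1\}^m$ with coordinates $x[0],\dots,x[m]$. Its dropout law is denoted by $\nu$. Up to a constant factor, upload $t$ is

$$N(Vx_t),\qquad N(y)=y/|y|,\quad N(0)=0.\tag{2}$$

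A stabilizing constant in LN changes only the length of an upload. The attack of Theorem 1 then applies after renormalization, but our optimality claims refer to (2).

**Definition 1 (Equivalence):** Two matrices are *equivalent* if they differ by a positive scalar and a permutation of columns $1,\dots,m$. When $p=1/2$, we also allow the *flips* $(v_0,v_j)\mapsto(v_0+v_j,-v_j)$.

Equivalent matrices generate the same upload law, so no attack can separate them.

### B. Recovery From Exact Uploads

Write $*$ for the coordinatewise product. For subspaces, $D*A$ is the span of all such products. We use three known facts.

- **(F1)** A vector of $s$ independent Bernoulli($p$) entries lies in a fixed $r$-dimensional subspace with probability at most $(1-\rho)^{s-r}$. Indeed, some $r$ coordinates determine the others [13].
- **(F2)** A linear form that depends on at least $K$ such entries takes any given value with probability at most $C_p/\sqrt K$ [16].
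- **(F3)** Nonzero subspaces $D,A\subseteq\mathbb R^S$ satisfy $\dim(D*A)\ge\dim D+\dim A-\dim\mathrm{St}(D*A)$, where $\mathrm{St}(E)=\{y:y*E\subseteq E\}$ [12].

The algebra $\mathrm{St}(E)$ is spanned by the indicators of the finest partition of $S$ over which $E$ splits as a direct sum.

Let $T^*=\lceil kn/(k-1)\rceil$, and take $T=T^*$ for now. Put $T_1=n+\lfloor (T-n)/2\rfloor$ and $\varepsilon_1=\rho/(8k)$. The indices $t>T_1$ are *test indices*. There are at least $n/(2k)$ of them.

For a mask matrix $X=(x_1,\dots,x_T)$, let $\xi_0=\mathbf 1,\xi_1,\dots,\xi_m$ be its rows truncated to the first $T_1$ columns. Let $L_1$ be their span, and define

$$\mathcal W_J(X)=\{w\in\mathbb R^{T_1}:w*\xi_j\in L_1\text{ for }0\le j\le J\}.$$

Call $X$ *admissible* if $\dim\mathcal W_J(X)\le\varepsilon_1n$ and each of its full rows $1,\dots,m$ has $pT\pm T^{2/3}$ ones.

For $\beta\in\{0,1\}^{(J+1)\times T}$, let $\mathcal S_t(\beta)$ be the space of tuples $(g_0,\dots,g_{J+1})$ of linear forms on $\mathbb R^n$ with

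$$g_i(x_s)=\beta_{is}\,g_0(x_s)\qquad(1\le i\le J+1,\ s\le t).$$

**Lemma 1 (Random Masks):** There are constants $c_0\in(0,1/5]$, $J$, and $K$ such that $X$ has the following properties w.h.p.

- **(P1)** Any $\lceil(1-c_0/20)n\rceil$ columns are linearly independent.
- **(P2)** Every nonzero linear form is nonzero on at least $c_0n$ of the first $T_1$ columns.
- **(P3)** $X$ is admissible.
- **(P4)** On every set of $2K$ coordinates, the frequency of each pattern among the test masks is within $o(1)$ of its probability.
- **(P5)** Let $\beta$ and $e\in\{0,1\}$ be such that $\dim\mathcal S_{T_1}(\beta)\le\varepsilon_1n$ and $\beta_{J+1,t}=e$ for at least $2\varepsilon_1n$ test indices. Then, for every tuple in $\mathcal S_T(\beta)$, the form $g_{J+1}-eg_0$ depends on at most $K$ of $x[1],\dots,x[m]$.

Appendix A contains the proof.

**Theorem 1 (Optimal Number of Uploads):** Let the entries of $V$ be algebraically independent over $\mathbb Q$, as holds almost surely under any density.

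1. There is an estimator that, given $T\ge T^*$ exact uploads, returns a matrix equivalent to $V$ w.h.p.
2. If $(k-1)T<kn-1$, a continuum of inequivalent matrices produce the same uploads from the same masks.

Part 2 covers every $T<T^*$, except for $T=T^*-1$ when $k-1$ divides $m$.

*Proof:* For part 2, the matrices $U$ with $Ux_t\in\mathbb RVx_t$ for all $t$ form a space of dimension at least $kn-(k-1)T\ge2$. All its elements near $V$ give the same uploads, whereas an equivalence class consists of finitely many rays.

For part 1, keep $T=T^*$ uploads and assume (P1)–(P5). The estimator returns any $U$ that reproduces the uploads with an admissible mask matrix $X'$. One exists by (P3). Thus

$$UX'=VX\Lambda,\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_T),\quad\lambda_t>0.$$

Rescale $U$ so that $\lambda_1=1$. Let $L$ and $M$ be the row spaces of $X$ and $X'\Lambda^{-1}$. By (P2), $\dim L=n$. Put $A=L\cap M$ and $r=n-\dim A$, so that $\dim(L+M)\le n+r$.

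*Step 1 (False Explanations Need Many Free Scales):* Let $F=\mathbb Q(\lambda_2,\dots,\lambda_T)$ have transcendence degree $\tau\le T-1$. The rows of $V$ lie in $\{y:yX\in A\}$, a space of dimension $n-r$ defined over $F$. Algebraic independence gives $kn\le\tau+k(n-r)$. Hence

$$kr\le\tau,\qquad r<T/k\le T-n.\tag{3}$$

For a derivation $\partial$ of $F$, put $\mu=(\partial\lambda_t/\lambda_t)_t$. The derivations form an $F$-space of dimension $\tau$, the map $\partial\mapsto\mu$ is injective, and $\mu_1=0$. These vectors and $\mathbf 1$ therefore span a space $D\subseteq\mathbb R^T$ of dimension $\tau+1$.

Derivations preserve rational subspaces. For $a\in A\cap F^T$, we thus have $\partial a\in L$ and $\partial(a\Lambda)\in\mathrm{row}(X')$. The second relation says that $\mu*a+\partial a\in M$. Since $A$ is defined over $F$,

$$E:=D*A\subseteq L+M.$$

*Step 2 (Random Masks Allow Few Free Scales):* Let $S_1,S_2,\dots$ be the finest partition of $\{1,\dots,T\}$ over which $E$ splits. By (F3),

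$$\dim E|_{S_i}\ge\dim D|_{S_i}+\dim A|_{S_i}-1.\tag{4}$$

This also holds when $A|_{S_i}=0$, because $S_i$ is then a singleton.

Call a part *deficient* if $E|_{S_i}\ne\mathbb R^{S_i}$. Let there be $c$ deficient parts, with union $P$, and let $\mathrm{rk}\,P$ be the rank of the columns of $X$ in $P$. Every other part has $\dim A|_{S_i}\ge1$. Also, $\dim A|_P\ge\mathrm{rk}\,P-r$. Summing (4) gives $n+r\ge\tau+1+\mathrm{rk}\,P-r-c$, so

$$kr+1\le2r+(n-\mathrm{rk}\,P)+c.\tag{5}$$

We first bound $n-\mathrm{rk}\,P$. The unit vectors outside $P$ lie in $L+M$, so (3) gives

$$\mathrm{rk}\,P+T-|P|\le n+r<T.$$

The columns in $P$ are therefore dependent. By (P1), $n-\mathrm{rk}\,P\le c_0n/20$, and hence $T-|P|\le r+c_0n/20$. If $r<c_0n/2$, then (P2) forces $\mathrm{rk}\,P=n$. Otherwise $c_0n/20\le r/10$. In both cases $n-\mathrm{rk}\,P\le r/10$.

We next bound $c$. Since $A\subseteq E$, each deficient part supports a nonzero vector orthogonal to $A$. If the columns in some $r+1$ deficient parts were independent, $A$ would have codimension at least $r+1$ in $L$. By (P1), any $r+1$ deficient parts thus contain more than $0.99n$ columns. Taking the smallest ones, when $c\ge r+1$, gives

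$$c\le\frac{(r+1)T}{0.99n}\le1.4(r+1).$$

This bound is immediate when $c\le r$. Now (5) yields $4r+1\le3.5r+1.4$, so $r=0$.

Thus $L=M$. Consequently $X'=GX\Lambda$ and $UG=V$ for an invertible matrix $G$.

*Step 3 (The Matrix $G$ Is a Cube Symmetry):* The rows $g_0,\dots,g_m$ of $G$ satisfy

$$g_0(x_t)=1/\lambda_t,\qquad g_j(x_t)=X'_{jt}\,g_0(x_t).$$

Fix $j\ge1$, and let $\beta$ consist of rows $1,\dots,J$ of $X'$ followed by row $j$. By (P2), a tuple in $\mathcal S_{T_1}(\beta)$ is determined by the values of its first form on $x_1,\dots,x_{T_1}$. Multiplying these values by the $\lambda_t$ gives an element of $\mathcal W_J(X')$. Admissibility of $X'$ therefore gives $\dim\mathcal S_{T_1}(\beta)\le\varepsilon_1n$.

The forms $g_j$ and $g_0-g_j$ are nonzero. They are nonnegative on each $x_t$, and exactly one of them vanishes there. One of them vanishes on at least half of the test masks, so it depends on at most $K$ variables by (P5). A nonzero form is nonzero on a random mask with probability at least $\rho$. By (P4), the other form therefore vanishes on at least $\rho n/(4k)=2\varepsilon_1n$ test masks. It too depends on at most $K$ variables.

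By (P4), all patterns on these variables occur. Both forms are thus nonnegative on the whole cube, and their zero sets are proper faces that cover its vertices. Such faces must be opposite facets. Hence

$$\{g_j,\ g_0-g_j\}=\{a\,x[i],\ a'(1-x[i])\}$$

for some $a,a'>0$ and some $i=i(j)$.

Since $G$ is invertible, $i(j)$ is not the same for all $j$. The form $g_0$ depends only on $x[i(j)]$ for each $j$, so it is constant on the cube, and $a=a'=g_0$. Thus $G$ is a positive multiple of a permutation with flips. When $p\ne1/2$, the row counts in the definition of admissibility exclude flips. ∎

**Corollary 1 (Exposure of the Hidden Layer):** Let $p\ne1/2$. Take a fixed number of tokens whose hidden vectors have no zero entry, and let $(W_2,b_2)$ have a density. From $T^*$ exact uploads of each token, the VS learns w.h.p. all their hidden vectors, up to one common permutation and one common nonzero factor per neuron.

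*Proof:* The shared column $v_0$ aligns the scales of the recovered matrices. The centered rows of $W_2$ span distinct lines, which align the remaining columns. Matched columns are proportional to the corresponding values of $h_j$. ∎

### C. Recovery From Rounded Uploads

Algebraic independence says nothing about rounded data, so we now use a quantitative model.

**Assumption 1 (Perturbed Weights):** The columns $v_j\sim\mathcal N(\mu_j,s_j^2I_k)$ are independent. For a constant $B\ge1$, we have $\sum_j(|\mu_j|^2+s_j^2)\le Bm$ and all $s_j\ge m^{-B}$. Moreover, at least $m/B$ of $s_1,\dots,s_m$ are at least $1/B$.

For example, $W_2$ and $b_2$ may have arbitrary bounded entries plus independent Gaussian noise of constant variance. It then suffices that $|h|^2=O(m)$, that all $|h_j|\ge m^{-O(1)}$, and that a constant fraction of the $|h_j|$ are bounded away from zero.

Fix $\varepsilon>0$ and suppose that

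$$(d_z-2)\,b\ge(H+\varepsilon)m.\tag{6}$$

Put $\sigma=2^{-b}$, $\sigma'=2^{\sqrt m}\sigma$, and $\kappa=\varepsilon/(H+\varepsilon)$. Let $\mathcal T$ be the set of masks with $pm\pm m^{2/3}$ ones. Then $\nu(\mathcal T)=1-o(1)$ and $|\mathcal T|=2^{Hm+o(m)}$, so

$$|\mathcal T|\,\sigma^{k-1}\le\sigma^\kappa.\tag{7}$$

We write $y\approx y'$ for $|y-y'|\le m^{O(1)}\sigma$. For large $m$, this implies $|y-y'|\le\sigma'$.

A vector in $\{0,\pm1\}^n$ is *ternary*, and it is *sparse* if it has at most $\gamma m$ nonzero entries. An affine space of dimension $r$ contains at most $3^r$ ternary vectors. We choose constants in the following order.

1. Take $\delta>0$ small in terms of $p$, and put $\delta'=16\delta/\rho$.
2. Take $\gamma>0$ so that there are at most $2^{\varepsilon m/4}$ sparse vectors, and $\ell_0\ge2$ with $p^{\ell_0}+q^{\ell_0}<\gamma$.
3. Put $C_0=\lceil2k/\kappa\rceil$ and $\ell=\lceil3^{C_0}\ell_0/\delta\rceil$.
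4. Take $n_0$ with $2^{2^{\ell^2+\ell}}(1-\rho)^{n_0}\le\delta$.
5. Take $\eta>0$ small in terms of all these, and let $\Gamma$ be a large fixed power of $m$.

**Definition 2 (Regular Matrix):** A $k\times n$ matrix $U$ is *regular* if $\|U\|_F\le m$ and the following hold.

- **(R1)** Its columns $u_i$, and all $u_i\pm u_j$ with $i\ne j$, have norm at least $1/\Gamma$. With probability at least $1-\eta$ over independent $x,x'\sim\nu$, the matrix $(Ue,Ux,Ux')$ has least singular value at least $1/\Gamma$ for every nonzero ternary $e$ supported in $\{1,\dots,2n_0\}$.
- **(R2)** For distinct sparse $d,d'$ and $2^{-\sqrt m}\le t\le1$, we have $|U(d-td')|>\sigma'$.
- **(R3)** Let $y_0,\dots,y_\ell,y'_1,\dots,y'_\ell$ have norm at most $m^2$, with all $|y_a+y'_i|\ge1/\Gamma$. Any masks $z_{ai}\in\mathcal T$ with $|N(Uz_{ai})-N(y_a+y'_i)|\le\sigma'$ span fewer than $C_0(\ell+1)$ dimensions.
- **(R4)** With probability at least $1-\eta$ over independent $x_0,\dots,x_k\sim\nu$, there are no affinely independent $d_0,\dots,d_k$ with $x_i+d_i\in\mathcal T$ and $|U(d_i-d_0)|\le\sigma'$ for all $i$.

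**Lemma 2 (Regularity):** Under Assumption 1 and (6), $V$ is regular w.h.p.

Appendix B contains the proof.

**Theorem 2 (Recovery at Finite Precision):** Suppose that Assumption 1 and (6) hold, and that the uploads (2) are rounded by a fixed map with error at most $2^{-b}$. There are a constant $C=C(p,k,\varepsilon,B)$ and an estimator with the following property. Given $T\ge Cmb$ uploads, its output is w.h.p. equivalent to a matrix within $m^C2^{-b}$ of $V$.

*Proof:* Fix a regular $V$. We find a regular $U$ with nearly the same upload law, and then show that $U$ must be nearly equivalent to $V$.

*Step 1 (Fitting the Upload Law):* The VS adds independent noise $m\sigma g$, with $g\sim\mathcal N(0,I_k)$, to each upload. Let $P_U$ be the law of $N(Ux)+m\sigma g$. The law of a noisy upload is within $1/m$ of $P_V$ in TV.

Take a maximal $\sigma/(\Gamma m)$-separated set of regular matrices. Its size is $2^{O(mb)}$. By (R1), its member nearest to $V$ has law within $\eta+2/m$ of $P_V$.

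Among $M$ candidate laws, the minimum-distance estimator attains three times the best TV error plus $O(\sqrt{(\log M+m)/T})$, with probability at least $1-e^{-m}$ [17, Ch. 6]. For large $C$, it thus returns a regular $U$ with $\mathrm{TV}(P_U,P_V)\le4\eta$.

Coupling these two laws couples masks $x,z$, each of law $\nu$. With probability at least $1-7\eta$ they *match*, meaning that

$$z\in\mathcal T,\qquad|Vx|,|Uz|\ge1/\Gamma,\qquad Uz\approx\lambda Vx,\quad\text{where }\lambda=|Uz|/|Vx|.$$

For a matching pair, $\lambda$ and $1/\lambda$ are at most $\Gamma m^2$. A *partner* of $x$ is a fresh draw of $z$ given $x$.

*Step 2 (A Grid of Masks):* Draw independent masks $x_1,\dots,x_\ell$. For each $\alpha\in\{0,1\}^{n_0}$, let $x_i^\alpha$ be $x_i$ with coordinates $1,\dots,n_0$ overwritten by $\alpha$. Draw partners $z_i^\alpha$, with ratios $\lambda_i^\alpha$.

For fixed $\alpha$, these pairs are independent copies of the coupling, conditioned on an event of probability at least $\rho^{n_0}$. So, with probability at least $1-\delta$, the following hold for every $\alpha$:

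- all pairs match;
- the singular value bound in (R1) holds for $V$ and every pair $x_i^\alpha,x_j^\alpha$ with $i\ne j$;
- no $\ell_0$ of the $z_i^\alpha$ agree on more than $\gamma m$ coordinates.

The last item follows from the law of large numbers. We work on this event.

We can write $Vx_i^\alpha=y_\alpha+y'_i$, so (R3) applies to any $\ell+1$ *rows* $(z_i^\alpha)_i$. Choose $\ell$ rows greedily, each maximizing the increase in rank, and let $Z$ be their span. Every row has rank less than $C_0$ modulo $Z$. Otherwise each greedy choice would have added at least $C_0$ dimensions, and $\ell+1$ rows would violate (R3).

The *type* of $\alpha$ is the space of linear relations among its row and the $\ell^2$ generators of $Z$. It is determined by which binary words of length $\ell^2+\ell$ occur as their coordinates. There are thus at most $2^{2^{\ell^2+\ell}}$ types. By the choice of $n_0$, the patterns that are alone in their type have total probability at most $\delta$.

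Let $\alpha\ne\alpha'$ have the same type, and put $d_i=z_i^\alpha-z_i^{\alpha'}$. If $\sum c_iz_i^\alpha\in Z$, then $\sum c_id_i=0$. The $d_i$ therefore span fewer than $C_0$ dimensions and take at most $3^{C_0}$ values.

Call $i$ *popular* if at least $\ell_0$ indices share the value $d_i$. At most $\delta\ell$ indices are not popular. A popular value is sparse, because the corresponding $z_j^\alpha$ agree on its support.

*Step 3 (The Scale Is Constant):* With $e=\alpha-\alpha'$, we have

$$Ud_i\approx\lambda_i^\alpha Ve+(\lambda_i^\alpha-\lambda_i^{\alpha'})Vx_i^{\alpha'}.$$

For popular $i$, subtract the same relation for another index with the same value $d_i$. Then (R1) gives $\lambda_i^\alpha\approx\lambda_i^{\alpha'}$, so $Ud_i\approx\lambda_i^\alpha Ve$. By (R2), all popular values coincide. Hence $\lambda_i^\alpha\approx\lambda_j^\alpha$ for all popular $i,j$.

Now draw $\alpha$ from its dropout law, and draw two distinct indices uniformly. We conclude that two masks which share coordinates $1,\dots,n_0$ and are otherwise independent match their partners with approximately equal ratios, with probability at least $1-4\delta$. The same holds for coordinates $n_0+1,\dots,2n_0$.

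Given two independent masks, form a third from the first block of one, the second block of the other, and fresh remaining coordinates. Comparing both with the third shows that their ratios are approximately equal with probability at least $1-8\delta$. Fixing one pair gives a number $\lambda_0=m^{\pm O(1)}$ with

$$\Pr[z\in\mathcal T,\ Uz\approx\lambda_0Vx]\ge1-8\delta.\tag{8}$$

*Step 4 (Popular Translations):* Let $(z,z')$ be a random pair of masks in which the law of $z$ is at most $\nu/\rho$. Suppose that, for a fixed $u$, the event $\mathcal G=\{z'\in\mathcal T,\ U(z'-z)\approx u\}$ has probability at least $1-\delta'$. We claim that some $d$ satisfies

$$Ud\approx u,\qquad\Pr[z'-z=d]\ge1-3\delta'.\tag{9}$$

There is an affine space $\mathcal A$ of dimension at most $k-1$ with $\Pr[\mathcal G,\ z'-z\notin\mathcal A]\le\delta'$. Otherwise, $k+1$ independent copies would satisfy $\mathcal G$ and have affinely independent differences with probability at least $(\delta')^{k+1}$. This exceeds the bound $\eta/\rho^{k+1}$ given by (R4).

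Discard the ternary $d\in\mathcal A$ with $\Pr[\mathcal G,\ z'-z=d]<3^{-k}\delta'$, which loses probability at most $\delta'$. Each remaining $d$ has $3^{-k}\delta'\le(1-\rho)^{|\mathrm{supp}\,d|}/\rho$ and is therefore sparse. By (R2), only one remains. This proves (9).

*Step 5 (Recovering the Columns):* Fix $j\ge1$. Let $z$ and $z'$ be partners of a random mask with coordinate $j$ set to $0$ and to $1$, respectively. By (8), we may apply (9) with $u=\lambda_0v_j$.

Let $d$ have $a$ entries equal to $1$ and $a'$ entries equal to $-1$. The laws of $z$ and $z'$ are at most $\nu/q$ and $\nu/p$. Both $z+d$ and $z'-d$ are masks with probability at least $1-3\delta'$, so

$$q^ap^{a'}\ge q(1-3\delta'),\qquad p^aq^{a'}\ge p(1-3\delta').$$

Multiplying these and using $pq\le1/4$ gives $a+a'\le1$. By (R1), $d\ne0$. If $p\ne1/2$, the two inequalities also exclude $a'=1$. Hence $\lambda_0v_j\approx\pm u_{\pi(j)}$, with minus signs possible only when $p=1/2$. By (R1), $\pi$ is a permutation.

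Let $\tilde x$ be $x$ permuted and flipped accordingly. It has law $\nu$, and $U\tilde x\approx\lambda_0Vx+u$ for a fixed vector $u$. By (8), we may apply (9) to $(z,\tilde x)$, where $z$ is a partner of $x$. The resulting $d$ has $(1-\rho)^{|\mathrm{supp}\,d|}\ge1-3\delta'$, so $d=0$ and $u\approx0$.

The matrix of $x\mapsto U\tilde x/\lambda_0$ is therefore equivalent to $U$ and lies within $m^{O(1)}\sigma$ of $V$. ∎

### D. Sharpness of the Bit Requirement

**Theorem 3 (Leakage of Coarse Uploads):** Under Assumption 1, let $Y_t=Q(Vx_t)$, where $Q$ is any fixed measurable map with at most $2^{(H-\varepsilon)m}$ values. There are constants $c,C>0$ such that

$$I(V;Y_1,\dots,Y_T)\le C\log^{d_z}(mT)\qquad\text{for all }T\le2^{cm}.$$

*Proof:* Put $R=\log(mT)$, $\omega=(mT)^{-2}$, and $\zeta=\omega m^{-C_1}$ with $C_1$ large.

*Step 1 (Small Noise Is Invisible):* For a cell $A$ of $Q$, define

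$$f_A(y)=1_A(y)-\Pr[y+\zeta g\in A],\qquad\Delta_A=\sum_x\nu(x)f_A(Vx).$$

The sum is restricted to masks with $\nu(x)\le2^{-(H-\varepsilon/2)m}$. The omitted masks have probability $2^{-\Omega(m)}$. The diagonal terms of $\mathbb E\Delta_A^2$, summed over all cells, total at most $2^{1-(H-\varepsilon/2)m}$.

For $x\ne x'$, the pair $(Vx,Vx')$ is Gaussian with mean $O(m)$ and covariance eigenvalues in $[m^{-2B}/3,\,O(m)]$. The lower bound comes from column $0$ and one column where the masks differ.

Now $\mathbb Ef_A(Vx)f_A(Vx')$ is an alternating sum of four Gaussian probabilities of $A\times A$, with variance $\zeta^2$ added to neither, one, or both components. The derivative of the density in the added variance is at most $m^{O(1)}$ times the density of $\psi\otimes\psi$ in absolute value, where $\psi=\mathcal N(0,m^3I_k)$. The off-diagonal terms for $A$ thus total at most $m^{O(1)}\zeta^2\psi(A)^2$.

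For small $c$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_A|\Delta_A|\le2^{1-\varepsilon m/4}+m^{O(1)}\zeta=O(\omega).$$

Given $V$, the laws of $Q(Vx)$ and $Q(Vx+\zeta g)$ are therefore within $O(\omega)$ in expected TV.

*Step 2 (The Smoothed Law Has a Short Description):* Let $\varphi_V$ be the characteristic function of $Vx+\zeta g$ given $V$. Assumption 1 yields

$$\mathbb E|\varphi_V(\theta)|^2=e^{-\zeta^2|\theta|^2}\prod_{j\ge1}\big(1-2pq(1-\mathbb E\cos\langle\theta,v_j\rangle)\big)\le e^{-\zeta^2|\theta|^2-c_1m\min(1,|\theta|^2)}.\tag{10}$$

By Hoeffding's inequality and Gaussian tail bounds, a fixed cube of side $s=C_2\sqrt{mR}$ contains $Vx+\zeta g$ with probability at least $1-\omega$. Periodize the conditional density onto this cube. Keep only the frequencies $\theta\in(2\pi/s)\mathbb Z^k$ with $|\theta|\le C_3\sqrt{R/m}$. This radius is at most $1$ when $c$ is small.

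By Parseval's identity and (10), the expected squared $L^1$ truncation error is at most

$$e^{-c_1C_3^2R}\,O(s/\zeta)^k\le\omega^2$$

for large $C_3$. There are $O(R^k)$ retained values of $\varphi_V$. Rounding each to $O(R)$ bits gives a summary $S(V)$ of $O(R^{k+1})$ bits. This summary determines the law of $Y_1$ given $V$ up to $O(\omega)$ in expected TV.

*Step 3 (Entropy Bound):* Two laws on at most $2^m$ points at TV distance $t$ have entropies within $O(tm+t\log(1/t))$ of each other. By Jensen's inequality, $I(V;Y_1\mid S)=O(\omega m+\omega R)$. The uploads are independent given $V$, so

$$I(V;Y_1,\dots,Y_T)\le O(R^{k+1})+T\,I(V;Y_1\mid S)=O(R^{d_z}).\qquad∎$$

**Corollary 2 (Failure Below the Threshold):** Under Assumption 1, round (2) to a grid of step $\Theta(2^{-b})$, where $(d_z-2)b\le(H-\varepsilon)m$. With $T\le\exp(m^{1/d_z})$ uploads, every estimator fails w.h.p. to recover $V$, up to equivalence, within error $m^{-B-1}$.

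*Proof:* The unit sphere meets $O(2^{(k-1)b})$ grid cells, so Theorem 3 bounds the information by $O(m)$.

Restrict to $\|V\|_F\le m$, which holds w.h.p. A fixed output is correct only on a union of $m!\,2^mm^{O(1)}$ balls of radius $2m^{-B-1}$. Each ball has probability at most $(4/m)^{kn}$, so the union has probability $e^{-\Omega(m\log m)}$. Fano's inequality gives success probability $o(1)$. ∎

## IV. CASE STUDY

FSLog tests $d_z\in\{5,8,16,32\}$, and all four values satisfy our hypothesis. Its default is $d_z=8$ with ten local epochs per round, so $T^*=\lceil7(d_b+1)/6\rceil$.

The article does not report $d_b$ or $p$. As an illustration, take $d_b=256$ and $p=0.9$. Then $T^*=300$, which one token position supplies in 30 rounds. The threshold in (6) is about 20 bits per coordinate. These figures evaluate asymptotic formulas and are not guarantees at this width. In particular, the constant in Theorem 2 is very large.

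The analysis suggests two safeguards. A client can reuse one mask per token, so that repeated uploads of that token add no information. It can also quantize below the threshold, where Theorem 3 applies. Neither measure by itself prevents inference of a low-entropy attribute.

## V. CONCLUSION AND FUTURE PROSPECTS

For a wide, frozen encoder (1) with generic weights and $d_z\ge5$, fresh dropout masks make the neuron contributions identifiable up to symmetry. In exact arithmetic, normalization costs the VS one coordinate per upload, and secrecy of the masks costs it at most one upload in total. Under Assumption 1, approximate recovery persists down to a sharp bit threshold.

Our estimators use exhaustive search, and they recover the hidden layer without inverting $W_1$ or GELU. It remains open whether recovery is possible in polynomial time, and whether $O(d_b)$ rounded uploads suffice under (6).

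## APPENDIX A: PROOF OF LEMMA 1

*(P2):* Consider a fixed set of at least $n+(T_1-n)/2$ columns, and expose its rows one at a time. By (F1), it has rank less than $n$ with probability at most $n(1-\rho)^{(T_1-n)/2}$. For small $c_0$, this bound survives a union over all deletions of fewer than $c_0n$ of the first $T_1$ columns.

*(P1):* A minimal dependent set of $t$ columns has a relation of full support, determined by $t-1$ of its rows. At least $n-t$ further random rows must be orthogonal to this relation. By (F1) and (F2), the expected number of such sets is at most

$$\binom Tt\binom n{t-1}\min\big(1-\rho,\ C_p/\sqrt t\big)^{n-t}.$$

For $t\le\sqrt n$, this is $2^{-\Omega(n)}$. For $\sqrt n<t\le\lceil(1-c_0/20)n\rceil$, it is $2^{O(n)}n^{-\Omega(n)}$.

*(P3):* The row counts follow from Hoeffding's inequality. Put $s=\lfloor\min(\varepsilon_1,c_0)n/2\rfloor$. We show that for each fixed $J$, w.h.p.,

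$$\dim\mathcal W_J>\varepsilon_1n\quad\Longrightarrow\quad\dim\mathcal W_{J+1}\le\dim\mathcal W_J-\rho s/4+1.\tag{11}$$

Since $\dim\mathcal W_0\le n$, a bounded $J$ then suffices.

Let $\xi=\xi_{J+1}$, and let $L^-$ be the span of the other truncated rows. Define $\mathcal W^-$ like $\mathcal W_J$, with $L^-$ in place of $L_1$. This space is independent of $\xi$ and has codimension at most $J+1$ in $\mathcal W_J$. Under the hypothesis of (11), it projects onto $\mathbb R^I$ for some set $I$ of $s$ coordinates, chosen independently of $\xi$.

By (P2), $L^-$ has no nonzero vector supported in $I$. So $(L^-)^\perp$ also projects onto $\mathbb R^I$. Choose $w_i\in\mathcal W^-$ and $y_i\in(L^-)^\perp$ that restrict to the unit vectors on $I$. The matrix $(\langle w_i*\xi,y_j\rangle)$ equals $\mathrm{diag}(\xi|_I)$ plus a matrix independent of $\xi|_I$.

Two values of $\xi|_I$ that give rank below $\rho s/4$ differ in fewer than $\rho s/2$ places. A random value differs from any fixed one in more places than this w.h.p. Hence $w\mapsto w*\xi$ has rank at least $\rho s/4-1$ modulo $L_1$ on $\mathcal W_J$. Its kernel is $\mathcal W_{J+1}$, which proves (11).

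*(P5):* Fix $\beta$ and $e$, and expose the test masks in order. If $\dim\mathcal S_{T_1}(\beta)\le\varepsilon_1n$, at most $\varepsilon_1n$ of them reduce the solution space.

Suppose that the current space contains a tuple for which $g_{J+1}-eg_0$ depends on more than $K$ variables. A mask with $\beta_{J+1,t}=e$ leaves the space unchanged only if this form vanishes on it. By (F2), that has conditional probability at most $C_p/\sqrt K$.

Failure requires at least $\varepsilon_1n$ such events, so it has probability at most $2^T(C_p/\sqrt K)^{\varepsilon_1n}$. For large $K$, this survives a union over the $2^{(J+1)T+1}$ choices of $(\beta,e)$.

*(P4):* Apply Hoeffding's inequality to the polynomially many patterns. ∎

## APPENDIX B: PROOF OF LEMMA 2

Markov's inequality gives $\|V\|_F\le m$ w.h.p., and we bound the other failures on this event.

For linearly independent integer vectors $d_1,\dots,d_r$, the tuple $(Vd_i)_i$ has density at most $m^{Bkr}$. To see this, condition on the columns of $V$ outside a nonsingular $r\times r$ minor of $(d_1,\dots,d_r)$. The determinant of that minor has absolute value at least $1$. Since $b=\Omega(m)$, factors of $m^{O(1)}$ and $2^{O(\sqrt m)}$ are $\sigma^{-o(1)}$.

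*(R1):* The column bounds follow from the density bound and a union bound. The vectors $e,x,x'$ are linearly independent w.h.p. Among $k\times3$ matrices with columns of norm at most $m^2$, those with least singular value below $1/\Gamma$ have volume $m^{O(1)}/\Gamma$. For large $\Gamma$, the failure probability over $V,x,x'$ is thus $o(1)$. Markov's inequality gives (R1).

*(R2):* The vector $d-td'$ has an entry of absolute value at least $2^{-\sqrt m}$. Discretize $t$ in steps of $\sigma$. The failure probability is at most $2^{\varepsilon m/2}\sigma^{k-1-o(1)}$, which is $o(1)$ by (6).

*(R3):* Round the $y_a$ and $y'_i$ to a grid of step $\sigma$. This leaves $\sigma^{-k(2\ell+1)-o(1)}$ choices and moves each direction by at most $\sigma'$.

Let $r=C_0(\ell+1)$. The images of $r$ fixed linearly independent masks lie within $2\sigma'$ of prescribed directions with probability at most $\sigma^{(k-1)r-o(1)}$. There are $O(|\mathcal T|^r)$ choices of masks and positions. By (7), the failure probability is at most $\sigma^{\kappa r-k(2\ell+1)-o(1)}=o(1)$.

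*(R4):* Given the $x_i$, there are at most $|\mathcal T|^{k+1}\le\sigma^{1-k^2}$ choices of the $d_i$. Each affinely independent choice satisfies the inequalities with probability at most $\sigma^{k^2-o(1)}$. A union bound and Markov's inequality give (R4). ∎
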